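\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{A Sharp Threshold for the Democracy of Gaussian Matrices Against Stable Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurement matrix is \emph{democratic} if sparse signals remain visible whichever measurements are erased. We ask how much damage an algorithm can do by choosing both the signal and the erasures. Let the matrix be Gaussian, with both dimensions proportional to the sparsity $K$, and let a fixed positive fraction of its rows be erased so that $(1+\eps)K$ remain. We let $K\to\infty$ and then $\eps\to0$. The worst choice attenuates a $K$-sparse signal by a factor $\exp(\Theta(1/\eps))$. We prove that the largest attenuation available to a \emph{stable} adversary, one whose signal barely moves under bounded perturbations of the matrix, is only
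\[
\exp\big((\tfrac12+o(1))\log^2(1/\eps)\big).
\]
No stable adversary does better, whatever its running time, and a stable greedy attack attains this value in polynomial time. We do not prove hardness for all polynomial-time algorithms.
\end{abstract}

\section{Introduction}

Compressive sensing acquires a $K$-sparse signal $x\in\R^N$ through $M$ linear measurements $y=\Phi x$. Some of these may be lost in transmission or discarded because they saturate a quantizer~\cite{action}. Davenport, Laska, Boufounos and Baraniuk~\cite{DLBB} call $\Phi$ \emph{democratic} if every set of $\Mt$ or more of its rows has the restricted isometry property, and they prove that Gaussian matrices with enough rows are democratic. Their definition is meant to guard against an adversary. Yet their experiment samples erasure patterns at random, because searching for the worst pattern is impractical. This raises a question: how much of the worst case can an algorithm actually find?

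The question matters most when few spare measurements survive. In that regime the known conditioning guarantees for Gaussian matrices under erasures~\cite{FM,Wang} deteriorate rapidly. With no spare measurements, the worst submatrix is exponentially ill-conditioned in the dimension~\cite{Shmalo,WHY}, and Balan and Wang conjecture that no choice of matrix avoids this~\cite{BW}. These works concern the existence of bad patterns. We study the problem of finding them.

We first fix notation. The entries of the $M\times N$ matrix $\Phi$ are i.i.d.\ $\mathcal N(0,1)$, and $\Phi^\Gamma$ consists of the rows indexed by $\Gamma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We fix $\beta>1$ and $\eps>0$, put $L=\log(1/\eps)$, and assume throughout that
\begin{equation}\label{eq:regime}
K\le N\le\beta K,\qquad \Mt=\lceil(1+\eps)K\rceil\le M\le\beta K .
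\end{equation}
Unless stated otherwise, limits are taken as $K\to\infty$ with $\eps$ and $\beta$ fixed. ``With high probability'' means with probability $1-o(1)$.

Let $\Sigma$ be the set of $K$-sparse unit vectors in $\R^N$. Define
\[
\sigma(\Phi,x)=\min_{|\Gamma|=\Mt}\frac{\|\Phi^\Gamma x\|}{\sqrt M},
\qquad
\sigma_*(\Phi)=\min_{x\in\Sigma}\sigma(\Phi,x).
\]
Thus $\sigma(\Phi,x)$ is what remains of $x$ when its $M-\Mt$ largest measurements are erased, and $\sigma_*^2$ is the best lower isometry bound of $\Phi/\sqrt M$ that holds for all erasure patterns. Once $x$ is chosen the best pattern is obvious, so we describe an adversary by the signal it chooses.

\begin{definition}\label{def:stable}
An \emph{adversary} is a sequence of measurable maps $F=F_K:\R^{M\times N}\to\Sigma$. It is \emph{stable} if there are sets $\Omega_K$ with $\PP(\Phi\in\Omega_K)\to1$ and positive numbers $R_K\to\infty$ and $\omega_K\to0$ such that
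\[
\Phi,\Phi'\in\Omega_K,\quad\|\Phi-\Phi'\|_F\le R_K
\quad\Longrightarrow\quad \|F(\Phi)-F(\Phi')\|\le\omega_K .
\]
\end{definition}

The adversary sees the whole matrix, and its running time is unrestricted. The radius $R_K$ may grow arbitrarily slowly, whereas $\|\Phi\|_F$ is of order $K$. As an example, consider an iteration with bounded iterates that alternates multiplications by $\Phi/\sqrt K$ or its transpose with $O(1)$-Lipschitz maps. Gradient and message passing methods with Lipschitz updates have this form. On the set $\|\Phi\|=O(\sqrt K)$, the output after $t$ steps is $C^tK^{-1/2}$-Lipschitz in $\Phi$. If that output is within $o(1)$ of $\Sigma$, then rounding it gives a stable adversary for all $t\le c\log K$.

Section~\ref{sec:main} determines the power of stable adversaries. Section~\ref{sec:disc} interprets the result and relates it to earlier work. Section~\ref{sec:thms} proves the supporting theorems.

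\section{Stable adversaries have a sharp threshold}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $1<\alpha\le\beta$. There are positive constants $\eps_0,c,C$, depending only on $\alpha$ and $\beta$, such that the following hold under \eqref{eq:regime} for every fixed $0<\eps<\eps_0$.
\begin{enumerate}
\item[(a)] Every stable adversary satisfies, with high probability,
\[
\sigma(\Phi,F(\Phi))\ge\exp\big(-\tfrac12L^2-CL^{3/2}\big).
\]
\item[(b)] If $M\ge\alpha K$, there is a stable polynomial-time adversary that satisfies, with high probability,
\[
\sigma(\Phi,F(\Phi))\le\exp\big(-\tfrac12L^2+CL\log L\big).
\]
\item[(c)] If $M\ge\alpha K$, then $e^{-C/\eps}\le\sigma_*(\Phi)\le e^{-c/\eps}$ with high probability.
\end{enumerate}
\end{theorem}

The idea behind (a) is as follows. The vectors $(\Phi x,x)$ form a subspace of dimension $N$. A successful adversary finds one with at least $N+\eps K$ nearly vanishing coordinates. We reveal $\Phi$ gradually and count the coordinates of the adversary's expected answer that are small compared with the remaining uncertainty. The excess of this count over $N$ must decay as the uncertainty shrinks. An excess $sK$ decays at rate about $1/(2\log(1/s))$ per unit of log-variance, and integrating this rate gives the threshold.

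\begin{proof}
Parts (b) and (c) are Theorems~\ref{thm:attack} and~\ref{thm:worst}. We prove (a) in five steps, using Theorem~\ref{thm:weights} and Lemma~\ref{lem:h} from Section~\ref{sec:thms}. Constants depend only on $\beta$, and $\eps$ is small in terms of them.

\medskip\noindent\emph{Step 1: a Lipschitz adversary.}
Let $\delta=\delta(\eps,\beta)>0$ be the number defined in Step 2. Suppose, for a contradiction, that along a subsequence the set
\[
\Omega'=\{\Phi\in\Omega_K:\sigma(\Phi,F(\Phi))\le\delta\}
\]
has probability bounded away from zero. On a maximal $\omega_KR_K$-separated subset of $\Omega'$, the map $F$ is $\ell$-Lipschitz with $\ell=2/R_K\to0$. Extend this restriction by Kirszbraun's theorem and project onto the unit ball. We obtain an $\ell$-Lipschitz map $f$ on $\R^{M\times N}$ with $\|f\|\le1$ and with $\|f-F\|\le3\omega_K$ on $\Omega'$.

By Gaussian isoperimetry, $\Phi$ is with high probability within Frobenius distance $\min(\sqrt{R_K},K^{1/4})$ of some $\Phi'\in\Omega'$. Since also $\|\Phi\|\le C\sqrt K$ with high probability, we get $\|f(\Phi)-F(\Phi')\|=o(1)$ and $\|\Phi f(\Phi)-\Phi'F(\Phi')\|=o(\sqrt K)$. Hence the following event $\cE$ has high probability: $\|f(\Phi)\|=1-o(1)$, and there are a set $\Gamma$ of $\Mt$ rows and a set $I$ of $N-K$ columns with
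\begin{equation}\label{eq:E}
\|\Phi^\Gamma f(\Phi)\|^2+K\|f(\Phi)_I\|^2\le4\delta^2M .
\end{equation}

\medskip\noindent\emph{Step 2: revealing the matrix.}
Write $\Phi=W_1$, where $W_t$ is a standard matrix Brownian motion with filtration $\cF_t$. Set
\[
x_t=\E[f(\Phi)\mid\cF_t],\qquad Z_t=(W_tx_t,\sqrt K\,x_t)\in\R^{M+N}.
\]
Then $dx_t=J_t\,dW_t$, where the $N\times MN$ matrix $J_t$ is the derivative of a Gaussian average of $f$. In particular $\|J_t\|\le\ell$. We measure the remaining uncertainty by the decreasing process
\[
\rho_t=2-\|x_0\|^2-\int_0^ta_u\,du,\qquad a_t=1+\|J_t\|_F^2 .
\]
With high probability $\cE$ occurs and the following hold for all $t<1$:
\begin{gather}
\PP(\cE\mid\cF_t)>\tfrac12,\qquad \|W_t\|\le C\sqrt K,\label{eq:P1}\\
\|\Phi-W_t\|\le C\eps^5\sqrt K\quad\text{if }t\ge1-2\eps^{10},\label{eq:P2}\\
\rho_t=(1-t)+(1-\|x_t\|^2)+o(1).\label{eq:P3}
\end{gather}
The first claim is Doob's inequality. The norm bounds follow from L\'evy's maximal inequality and the usual Gaussian norm estimate~\cite{DS}. The error in \eqref{eq:P3} is the martingale $2\int_0^tx_u^TJ_u\,dW_u$, whose quadratic variation is at most $4\ell^2$. From now on we consider paths with these properties. On them $\rho_0\ge1$ and $\rho_1=o(1)$.

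We split part of the path into $m=\lceil\sqrt L\rceil+1$ stages. For stage $k$, apply Lemma~\ref{lem:h} with $\lambda_k=k\sqrt L\le2L$ and with a constant $A$ chosen in Step 3. This gives a function $h_k$ and numbers
\[
s_k=e^{-\lambda_k}\ge\eps^2,\qquad \eta_k=A/\sqrt{\lambda_k},\qquad
\gamma_k^{-1}=2\lambda_k+O(\sqrt{\lambda_k}).
\]
Put $\Theta_1=2\sqrt L/\gamma_1$ and $\Theta_k=(\sqrt L+2)/\gamma_k$ for $k\ge2$. Define
\[
r_0=\eps^{10},\qquad r_k=\tfrac12\eps^{10}e^{-\Theta_k}r_{k-1},\qquad \delta=\sqrt{r_m}.
\]
Since $\Theta_k=2kL+O(L)$, we have
\begin{equation}\label{eq:delta}
\log(1/\delta)=\tfrac12L^2+O(L^{3/2}).
\end{equation}

Stage $k$ lasts while $\rho_t$ falls from $r_{k-1}$ to $r_k$. During it we set
\[
v=\rho_t+\eps^{-10}r_k,\qquad \tau=\log(1/v),\qquad z=Z_t/\sqrt v .
\]
Thus $d\tau=(a_t/v)\,dt$, and $\tau$ increases by at least $\Theta_k$ over the stage. Dropping the index $k$, define
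\[
G=\sum_{i\le M}\big(1-h(z_i)\big),\qquad H=\sum_{j\le N}h(z_{M+j}),\qquad S=\frac{G-H}K .
\]
Here $G$ is a soft count of small measurements, and $H$ is a soft count of large signal entries.

\medskip\noindent\emph{Step 3: what success implies.}
By \eqref{eq:P1} and \eqref{eq:P3}, during any stage
\[
\E\big[\|Z_1-Z_t\|\mid\cF_t\big]
\le(\|W_t\|+\sqrt K)\sqrt{1-\|x_t\|^2}+\E\|W_1-W_t\|\le C\sqrt{K\rho_t}.
\]
Since $\PP(\cE\mid\cF_t)>1/2$, Markov's inequality gives a continuation of the path that lies in $\cE$ and has $\|Z_1-Z_t\|\le2C\sqrt{K\rho_t}$. Take $\Gamma$ and $I$ from \eqref{eq:E} for that continuation. As $\delta^2\le\rho_t$, the corresponding coordinates of $Z_t$ have Euclidean norm $O(\sqrt{K\rho_t})$. Now use $h(z)\le2|z|/\sqrt\lambda$ on these coordinates and $0\le h\le1$ on the others. This gives
\begin{equation}\label{eq:apriori}
\max\{\Mt-G,\ H-K\}\le C_1K\lambda^{-1/2}\sqrt{\rho_t/v},
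\end{equation}
where $C_1$ does not depend on $A$. We choose $A=\max(2,2C_1)$. Then
\begin{equation}\label{eq:GH}
G\ge(1-\eta/2)K,\qquad H\le(1+\eta/2)K .
\end{equation}

\medskip\noindent\emph{Step 4: the excess decays.}
Write
\[
w_i=\frac{h''(z_i)}{2\gamma},\qquad \chi_i=\frac{z_ih'(z_i)}{2\gamma}\ge0,\qquad
X=\sum_{j\le N}\chi_{M+j},
\]
and set
\[
n=\max\{H+X+sN,\ (1-\eta)K\},\qquad \kappa=K/n\le1+3\eta .
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{j\le N}\frac1{1+\kappa w_{M+j}}\le n .
\end{equation}
There are three cases.
\begin{itemize}
\item If $\kappa\ge1-3\eta$, sum inequality (i) of Lemma~\ref{lem:h} over $j$.
\item If $1/(4\beta)\le\kappa<1-3\eta$, then $n>(1+3\eta)K$, so \eqref{eq:GH} gives $X\ge2\eta K\ge2N/\lambda$. By inequality (ii) the sum is at most $H+X/2+N/\lambda\le n$.
\item If $\kappa<1/(4\beta)$, then $n>4N$. By inequality (iii) the sum is at most $N+X/2\le n$.
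\end{itemize}
The numbers $d_j=n+Kw_{M+j}$ therefore satisfy $\sum_j1/d_j\le1$. By the bounds in Lemma~\ref{lem:h} they lie in $[\eps^3K,\eps^{-3}K]$.

Next we compute the dynamics of $Z_t$. Let $U$ be the $M\times MN$ matrix of the map $W\mapsto Wx_t/\|x_t\|$, which has orthonormal rows. Then
\[
d(W_tx_t)=Y\,dW_t+b\,dt,\qquad Y=\|x_t\|U+W_tJ_t,\qquad b_i=\sum_j(J_t)_{j,(i,j)} ,
\]
and $\|b\|\le\sqrt N\|J_t\|_F$. The rates of quadratic variation of the coordinates of $Z_t$ are the squared row norms $Q_i=\|Y_i\|^2$ for $i\le M$, and $Q_{M+j}=K\|(J_t)_j\|^2$.

During the stages $\rho_t\le\eps^{10}$. So \eqref{eq:P1}--\eqref{eq:P3} give
\[
\|Y\|_F\le C\sqrt{Ka_t},\qquad \|Y-(U+\Phi J_t)\|_F\le C\eps^5\sqrt{Ka_t}.
\]
Since $|w_i|\le2\eps^{-2}$, replacing $Y$ by $U+\Phi J_t$ changes $\sum_iw_iQ_i$ by at most $C\eps^3Ka_t$. Apply Theorem~\ref{thm:weights} with $\xi=\eps^3$, $\nu=a_t^{-1/2}$ and $J=a_t^{-1/2}J_t$. With high probability, simultaneously at all times in all stages,
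\begin{equation}\label{eq:QV}
\frac1{a_t}\sum_{i\le M+N}w_iQ_i\ge\sum_{i\le M}\frac{w_i}{1+w_i}-n-C\eps^3K .
\end{equation}

It\^o's formula applies to $h$ because $h'$ is Lipschitz. Since $KS=M-\sum_{i\le M+N}h(z_i)$, it gives
\[
dS=-\frac\gamma K\bigg[\sum_{i\le M+N}\Big(\chi_i+\frac{w_iQ_i}{a_t}\Big)
+\frac{\sqrt v}{\gamma a_t}\sum_{i\le M}h'(z_i)b_i\bigg]d\tau+d\mathcal M ,
\]
where $\mathcal M$ is a local martingale. The term containing $b$ is $O(\eps^3K)$, because $v\le2\eps^{10}$. While $\|W_t\|\le C\sqrt K$, the diffusion matrix of $Z_t$ has operator norm at most $1+C\ell\sqrt K$. Up to the first time this bound on $W_t$ fails, the quadratic variation of $\mathcal M$ is thus at most
\[
\frac{C(1+\ell\sqrt K)^2}{Kr_m}=o(1).
\]
Hence $\sup|\mathcal M|=o(1)$ with high probability.

Inequality (i) with $\kappa=1$ says that $\chi_i+w_i/(1+w_i)\ge1-h(z_i)-s$. By \eqref{eq:QV}, the bracket above is therefore at least
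\[
G+X-n-sM-C\eps^3K .
\]
Consider the two possible values of $n$, and use \eqref{eq:GH} for the second. In both cases this expression is at least $K(\min\{S,\eta/2\}-3\beta s)$. Consequently $u=S-3\beta s$ satisfies
\begin{equation}\label{eq:ode}
du\le-\gamma\min\{u,\eta/4\}\,d\tau+d\mathcal M .
\end{equation}
The drift in \eqref{eq:ode} is Lipschitz in $u$, and the length of a stage in $\tau$ does not depend on $K$. So $u$ exceeds the solution of the corresponding differential equation by at most $o(1)$.

\medskip\noindent\emph{Step 5: combining the stages.}
We show that $S\le4\beta s_k$ at the end of stage $k$.

At the start of the first stage, $u\le\beta$. The solution of the differential equation falls to $\eta_1/4$ within time $4\beta/(\gamma_1\eta_1)\le\Theta_1/2$. It then shrinks by a further factor $e^{-\gamma_1\Theta_1/2}=s_1$. This proves the case $k=1$.

Now consider the moment at which stage $k-1$ ends and stage $k$ begins. The old value of $v$ is at least $\eps^{-10}r_{k-1}$, and the new value is at most $2r_{k-1}$. If an old coordinate has $|z_i|\le\eps^3$, its old $h$-value is at most $\eps^3$. Otherwise the new coordinate exceeds $\eps^{-2}/2$ in magnitude, and its new $h$-value is at least $1-\eps^3$. Thus the switch raises $S$ by at most $2\beta\eps^3$, and stage $k$ starts with $u\le5\beta s_{k-1}\le\eta_k/4$. By \eqref{eq:ode} it ends with
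\[
u\le5\beta s_{k-1}e^{-\sqrt L-2}+o(1)\le\beta s_k ,
\]
which completes the induction.

At the end of the last stage we obtain $S\le4\beta e^{-\sqrt L}\eps<\eps/2$. But at that time $\rho_t/v\le\eps^{10}$, so \eqref{eq:apriori} gives $S\ge\eps-2C_1\eps^5$. This is a contradiction. Hence $\sigma(\Phi,F(\Phi))>\delta$ with high probability, and \eqref{eq:delta} gives (a).
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The price of democracy}

Suppose that attenuation by a factor of at most $B$ can be tolerated, and that $M\ge\alpha K$. Theorem~\ref{thm:main} tells us how many measurements beyond $K$ must survive. The required relative surplus, as $B\to\infty$ after $K\to\infty$, is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Support and erasures chosen & Required surplus $\eps$\\
\hline
independently of $\Phi$ & $\Theta(1/B)$\\
by a stable adversary & $\exp\big(-(1+o(1))\sqrt{2\log B}\,\big)$\\
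by an unrestricted adversary & $\Theta(1/\log B)$\\
\hline
\end{tabular}
\end{center}
The first line is the classical asymptotic for the least singular value of a Gaussian matrix; see~\cite{DS}. Testing a fixed number of random patterns thus gives too optimistic a picture, since an efficient attack causes damage that is superpolynomial in $1/\eps$. The worst case, in turn, is far beyond the reach of stable attacks. It costs order $1/\eps$ bits of precision, while they can cost only order $\log^2(1/\eps)$.

Replacing $K$ by $2K$ turns these into statements about pairs of $K$-sparse signals that become hard to distinguish after erasures. Part (a) also allows $M=\Mt$, with no erasures at all. It then limits how close a stable algorithm can bring a sparse unit vector to the null space of a Gaussian matrix.

\subsection{Earlier work and limitations}

The use of stability as a model for efficient algorithms comes from the literature on the overlap gap property~\cite{Gam}. Huang and Sellke~\cite{HS} obtained exact thresholds for Lipschitz algorithms in spin glasses. A quasi-polynomial algorithmic value alongside an exponentially small optimum is familiar from number partitioning~\cite{KK}.

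The closest work concerns projection pursuit, which contains the case $N=K$ of our problem. Montanari and Zhou bounded the feasible empirical distributions of $\Phi x$ by Gaussian comparison~\cite{MZ1}, and described distributions attainable by message passing through a stochastic control problem~\cite{MZ2}. Huang, Sellke and Sun~\cite{HSS} have announced a control characterization of Lipschitz algorithms for random perceptrons. The idea that an algorithm steers the measurements under a variance budget belongs to that line of work, and Theorem~\ref{thm:weights} is a dual form of such a budget. Our contribution is the explicit threshold for erasures, with matching bounds and with the support also chosen by the adversary. The proof needs only the weak stability of Definition~\ref{def:stable}.

Part (c) is included for comparison. Its lower bound is a standard union bound, as in~\cite{Wang}. Its upper bound complements~\cite{Shmalo,WHY} in the regime where the number of spare rows is proportional to $K$.

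Several questions remain open. Polynomial-time algorithms need not be stable, so part (a) is evidence of computational hardness and not a proof of it. Our adversary must exhibit a signal, and we do not treat procedures that output only an erasure pattern. We also do not treat non-Gaussian matrices, unbounded $N/K$, or $\eps$ tending to zero with $K$. In particular, we make no claim about the conjecture of~\cite{BW}.

\section{Theorems}\label{sec:thms}

We begin with the two results used in the proof of Theorem~\ref{thm:main}(a). The first limits how the variance of $\Phi x$ can be distributed among the measurements when $x$ fluctuates in many directions at once. A subscript on a matrix denotes a row.

\begin{theorem}\label{thm:weights}
Assume \eqref{eq:regime}. Fix $\xi\in(0,1)$ and let $0<\ell=\ell_K\to0$. With high probability,
\begin{equation}\label{eq:weights}
\sum_{i\le M}w_i\|(\nu U+\Phi J)_i\|^2+\sum_{j\le N}d_j\|J_j\|^2
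\ge\sum_{i\le M}\frac{w_i}{1+w_i}-\xi K
\end{equation}
holds simultaneously for
\begin{itemize}
\item all $w\in[-1+\xi,1/\xi]^M$ and all $d\in[\xi K,K/\xi]^N$ with $\sum_j1/d_j\le1$;
\item all $U\in\R^{M\times MN}$ with orthonormal rows;
\item all $\nu\in\R$ and $J\in\R^{N\times MN}$ with $\nu^2+\|J\|_F^2=1$ and $\|J\|\le\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants here may depend on $\xi$ and $\beta$. Multiplying $U$ and $J$ on the right by an orthogonal matrix, we may assume that $U$ is fixed. We first fix $w$ and $d$ as well, and write $T=\sum_iw_i/(1+w_i)$.

We use Gordon's comparison theorem~\cite{Gordon} in the following form. Let $X_{p,u}$ and $Y_{p,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\E X_{p,u}X_{p',u'}\ge\E Y_{p,u}Y_{p',u'}$, with equality when $p=p'$. Then for every continuous function $c$,
\[
\PP\Big(\min_p\max_u(X_{p,u}-c_{p,u})\le0\Big)\le\PP\Big(\min_p\max_u(Y_{p,u}-c_{p,u})\le0\Big).
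\]

Append an independent Gaussian column to form $\bar\Phi=[g_0\ \Phi]$, and put $d_0=\xi K/8$. Let $\mathcal S$ be the set of pairs $p=(x,y)\in\R^{N+1}\times\R^M$ with $\|x\|=1$, $\|y\|\le3\sqrt{\beta K}$ and
\[
\sum_iw_iy_i^2+\sum_{j\ge0}d_jx_j^2\le T-\xi K/8 .
\]
For unit vectors $u\in\R^M$, take $X_{p,u}=u^T\bar\Phi x+\zeta_0$, $Y_{p,u}=u^Tg-x^Tg'$ and $c_{p,u}=u^Ty$. Here $\zeta_0,g,g'$ are independent and standard Gaussian. The difference of the covariances is $(1-u^Tu')(1-x^Tx')$, so the comparison applies and gives
\begin{equation}\label{eq:gordon}
\PP\big(\exists x:(x,\bar\Phi x)\in\mathcal S\big)\le2\,\PP\big(\exists(x,y)\in\mathcal S:\|y-g\|\le x^Tg'\big).
\end{equation}
With high probability, for all $y$ and all unit $x$,
\begin{align*}
\sum_iw_iy_i^2+\|y-g\|^2&\ge\sum_i\frac{w_i}{1+w_i}g_i^2=T-o(K),\\
(x^Tg')^2&\le\Big(\sum_{j\ge0}\frac{g_j'^2}{d_j}\Big)\sum_{j\ge0}d_jx_j^2\le\sum_{j\ge0}d_jx_j^2+o(K).
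\end{align*}
The first line comes from minimizing over $y$, and the second from the Cauchy--Schwarz inequality. The error terms are uniform in $w$ and $d$ by Chebyshev's inequality. These two bounds exclude the event on the right of \eqref{eq:gordon}. Since $\|\bar\Phi\|\le3\sqrt{\beta K}$ with high probability, we conclude that with high probability
\begin{equation}\label{eq:form}
\sum_iw_i(\nu g_0+\Phi x)_i^2+\sum_{j\ge1}d_jx_j^2-(T-\xi K/4)(\nu^2+\|x\|^2)\ge0
\end{equation}
for all $\nu\in\R$ and $x\in\R^N$.

There is therefore a set $\mathcal A$ of matrices $\Phi$, of probability at least $1/2$, on which $\|\Phi\|\le C\sqrt K$ and the probability over $g_0$ that \eqref{eq:form} fails for some $(\nu,x)$ is $o(1)$. Fix $\Phi\in\mathcal A$ and admissible $\nu,J$. In \eqref{eq:form}, substitute $g_0=U\zeta$ and $x=J\zeta$ for a standard Gaussian vector $\zeta$. The left side has $L^2$ norm $O(K)$ and is negative with probability $o(1)$, so its mean is at least $-o(K)$. This proves \eqref{eq:weights} on $\mathcal A$, with $\xi/3$ in place of $\xi$ in the last term.

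By Gaussian isoperimetry, except with probability $e^{-K/(2\ell)}$, the matrix $\Phi$ is within Frobenius distance $\sqrt{K/\ell}$ of some $\Phi'\in\mathcal A$. In that case
\[
\|(\Phi-\Phi')J\|_F\le\sqrt{K\ell}=o(\sqrt K),\qquad \|\nu U+\Phi'J\|_F=O(\sqrt K).
\]
So \eqref{eq:weights} holds for $\Phi$ with error $\xi K/2$.

Finally, round the coordinates of $w$ and $d/K$ upward to fine fixed grids in their ranges. This preserves $\sum_j1/d_j\le1$. When $\|\Phi\|\le C\sqrt K$, it changes each side of \eqref{eq:weights} by at most $\xi K/4$. There are $e^{O(K)}$ grid points and $\ell\to0$, so a union bound completes the proof.
\end{proof}

The second result constructs the soft counting function. Its rate $\gamma$ is the source of the constant $1/2$ in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:h}
Fix $\beta>1$ and $A\ge2$. Let $\lambda$ be sufficiently large, and put $s=e^{-\lambda}$ and $\eta=A/\sqrt\lambda$. There are a number $\gamma$ with $1/\gamma=2\lambda+O(\sqrt\lambda)$ and an even function $h:\R\to[0,1]$ with Lipschitz derivative such that
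\[
h(0)=0,\qquad|h'|\le2/\sqrt\lambda,\qquad 1-h(z)\le e^{-|z|/8}\ \text{ for }|z|\ge\lambda .
\]
The functions $w=h''/(2\gamma)$ and $\chi=zh'/(2\gamma)$ satisfy $-1+4\eta\le w\le2/s$ and $0\le\chi\le4\lambda$. Moreover, at every point,
\begin{enumerate}
\item[(i)] $(1+\kappa w)^{-1}\le h+\chi+s$ \ if $|\kappa-1|\le3\eta$;
\item[(ii)] $(1+\kappa w)^{-1}\le h+\chi/2+1/\lambda$ \ if $1/(4\beta)\le\kappa\le1$;
\item[(iii)] $(1+\kappa w)^{-1}\le1+\chi/2$ \ if $0<\kappa\le1$.
\end{enumerate}
At the finitely many jumps of $h''$, either one-sided value may be used.
\end{lemma}

\begin{proof}
Define a continuous function $p\ge0$ on $[0,\infty)$ in five pieces:
\[
\begin{array}{ll}
p(z)=2z/s & \text{on }[0,s],\\
zp(z)p'(z)=1+4\eta & \text{on }[s,\lambda^{-2}],\\
zp(z)p'(z)=8\beta & \text{on }[\lambda^{-2},1],\\
p'(z)=-(1-4\eta) & \text{on }[1,z_*],\text{ where }p(z_*)=1,\\
p(z)=e^{-(z-z_*)/4} & \text{on }[z_*,\infty).
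\end{array}
\]
Then
\[
p(1)^2=4+2(1+4\eta)(\lambda-2\log\lambda)+32\beta\log\lambda=2\lambda+O(\sqrt\lambda),
\]
and $\sqrt\lambda\le p(1)\le z_*\le\sqrt{3\lambda}$. Also
\[
\int_0^\infty p=\int_0^1p+\frac{p(1)^2-1}{2(1-4\eta)}+4=\lambda+O(\sqrt\lambda).
\]
Define $\gamma$ by $2\gamma\int_0^\infty p=1$, and let $h(z)=2\gamma\int_0^{|z|}p$. For $z\ge0$ we have $w=p'$ and $\chi=zp$. On the last piece, $1-h=8\gamma p$. The stated bounds on $\gamma,h,w,\chi$ follow directly, so it remains to check (i)--(iii).

On the first three pieces $w>0$, so (iii) holds and $(1+\kappa w)^{-1}\le1/(\kappa w)$.
\begin{itemize}
\item On the first piece, $1/(\kappa w)=s/(2\kappa)$, which gives (i) and (ii).
\item On the second, $1/(\kappa w)=\chi/(\kappa(1+4\eta))$. This gives (i) because $(1-3\eta)(1+4\eta)\ge1$. It gives (ii) because $4\beta\chi\le4\beta\sqrt{3\lambda}\,\lambda^{-2}\le1/\lambda$.
\item On the third, $1/(\kappa w)=\chi/(8\beta\kappa)\le\chi/2$ in both (i) and (ii).
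\end{itemize}

On the last two pieces we show that $(1+\kappa w)^{-1}\le h+\chi/2$ for all $0<\kappa\le1+3\eta$, which implies all three inequalities. On the fourth piece $1+\kappa w\ge\eta$. There $\chi$ is concave with endpoint values $p(1)$ and $z_*$, so $\chi/2\ge\sqrt\lambda/2\ge1/\eta$. On the fifth piece,
\[
(1+\kappa w)^{-1}\le(1-p/2)^{-1}\le1+p=h+(1+8\gamma)p\le h+\chi/2 .\qedhere
\]
\end{proof}

We turn to the unrestricted adversary. We will use the following estimate~\cite[Proposition~A.3]{HMT}. For $m\ge n\ge2$, the least singular value $s_{\min}$ of an $m\times n$ standard Gaussian matrix satisfies
\begin{equation}\label{eq:HMT}
\PP\Big(s_{\min}\le t\,\frac{m-n+1}{e\sqrt m}\Big)\le t^{m-n+1},\qquad t>0 .
\end{equation}
The second moment argument below is of the kind used for symmetric perceptrons~\cite{APZ}.

\begin{theorem}\label{thm:worst}
Assume \eqref{eq:regime} and $M\ge\alpha K$ with $\alpha>1$, and let $\eps$ be small in terms of $\alpha,\beta$. With high probability $e^{-C/\eps}\le\sigma_*(\Phi)\le e^{-c/\eps}$, where $c,C>0$ depend only on $\alpha,\beta$.
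\end{theorem}

\begin{proof}
For the lower bound, apply \eqref{eq:HMT} with $t=e^{-2\beta/\eps}$ to each of the at most $2^{2\beta K}$ submatrices of size $\Mt\times K$.

For the upper bound, keep only the first $K$ columns. Put
\[
c_0=\min\{1,\alpha-1\}/2,\qquad n=\lfloor c_0K\rfloor,\qquad b=\Mt-K+n,\qquad \eps'=\eps/c_0 ,
\]
so that $b/n\to1+\eps'$. Restrict $x$ to the $n$-dimensional kernel of the first $K-n$ rows. From the other rows form $b$ disjoint pairs. On this kernel they act as independent standard Gaussian vectors $\phi_i,\phi_i'\in\R^n$.

Let $\delta=e^{-1/(4\eps')}$, and let $\psi$ be the density of $\mathcal N(0,\delta^2)$ with respect to $\mathcal N(0,1)$. Integrating against the uniform probability measure on the unit sphere of $\R^n$, define
\[
V=\int\prod_{i\le b}\frac{\psi(\phi_i^Tx)+\psi(\phi_i'^Tx)}2\,dx .
\]
Then $\E V=1$. For standard Gaussians $g,g'$ with correlation $q$, a Gaussian integral gives
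\[
k(q):=\E\psi(g)\psi(g')=\big(1-q^2(1-\delta^2)^2\big)^{-1/2}\le\min\{(1-q^2)^{-1/2},1/\delta\}.
\]
The function $u\mapsto\log((1+e^u)/2)$ is convex and vanishes at $0$. At $u=\log(1/\delta)$ it is at most $u-1/2=(1-2\eps')u$. Hence $(1+k(q))/2\le k(q)^{1-2\eps'}$.

The inner product of two independent uniform unit vectors has density at most $\sqrt n(1-q^2)^{(n-3)/2}$. Since $(1-2\eps')b\le(1-\eps')n$ for large $K$,
\[
\E V^2=\E_q\Big(\frac{1+k(q)}2\Big)^b\le\sqrt n\int_{-1}^1(1-q^2)^{(\eps'n-3)/2}\,dq=O(1).
\]

Expand the product in $V$ over the choices of one row from each pair. Obtain $V'\le V$ by multiplying each term by the indicator that its $b$ chosen measurements have sum of squares at most $2\delta^2b$. The law of large numbers for $\mathcal N(0,\delta^2)$ gives $\E V'\to1$. Therefore $\PP(V'>0)\ge(\E V')^2/\E V^2$ is bounded away from zero. On this event $\sigma_*\le\sqrt2\,\delta$. Finally, $\sigma_*$ is $M^{-1/2}$-Lipschitz in $\Phi$, so Gaussian concentration gives $\sigma_*\le2\delta$ with high probability.
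\end{proof}

It remains to give the attack. It repeatedly fits a signal to the surviving rows and erases a few rows with large residuals. It uses only the first $K$ columns, so from now on we take $N=K$.

Let $\theta=L^{-3}$, and let $T\le L^4$ be the largest integer with $L^{-6}(1-\theta)^T\ge2\eps$. Put
\[
n_k=\lfloor L^{-6}(1-\theta)^kK\rfloor,\qquad \Gamma_0=\{1,\dots,K-1+n_0\},
\]
and ignore all rows outside $\Gamma_0$. Fix disjoint sets $\Delta_0,\dots,\Delta_{T-1}\subset\Gamma_0$, each of size $\lfloor L^{-5}K\rfloor$. For $k=0,\dots,T$ compute
\[
x_k=\arg\min\{\|\Phi^{\Gamma_k}x\|:e_1^Tx=1\},\qquad y_k=\Phi x_k .
\]
If $k<T$, let $I_k$ index the $n_k-n_{k+1}$ entries of $y_k$ of largest magnitude within $\Delta_k$, and set $\Gamma_{k+1}=\Gamma_k\setminus I_k$. The output is $F(\Phi)=x_T/\|x_T\|$. The attack solves $T+1$ least squares problems, so it takes polynomially many arithmetic operations.

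\begin{theorem}\label{thm:attack}
Under the assumptions of Theorem~\ref{thm:worst}, this adversary is stable, and with high probability $\sigma(\Phi,F(\Phi))\le\exp(-\frac12L^2+CL\log L)$.
\end{theorem}

\begin{proof}
\emph{The attenuation.}
Let $P_k$ be the orthogonal projector onto the vectors that are supported on $\Gamma_k$ and orthogonal to the last $K-1$ columns of $\Phi$. It has rank $n_k$, and these ranges decrease with $k$. The residual $r_k=P_k\Phi e_1$ equals $y_k$ on $\Gamma_k$ and vanishes elsewhere.

Let $z$ be the restriction of $r_k$ to $I_k$. Since $P_{k+1}z=0$, the vector $P_kz$ lies in the range of $P_k-P_{k+1}$. Hence
\begin{equation}\label{eq:gain}
\|r_k\|^2-\|r_{k+1}\|^2\ge\frac{\langle r_k,P_kz\rangle^2}{\|P_kz\|^2}=\frac{\|z\|^4}{\|P_kz\|^2}.
\end{equation}

Let $V_k=\Gamma_0\setminus(\Delta_0\cup\dots\cup\Delta_{k-1})$, which omits at most $K/L$ coordinates. The range of $P_0$ is distributed as the column space of a Gaussian $|\Gamma_0|\times n_0$ matrix. By the usual singular value bounds~\cite{DS}, with high probability every vector in this range has at most a fraction $C/L$ of its energy outside $V_k$. In particular,
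\begin{equation}\label{eq:mass}
\|(r_k)_{V_k}\|^2\ge(1-C/L)\|r_k\|^2 .
\end{equation}

An orthogonal transformation $O$ of the rows in $V_k$ leaves $\Gamma_0,\dots,\Gamma_k$ unchanged and sends $(r_k,P_k)$ to $(Or_k,OP_kO^T)$. So $u=(r_k)_{V_k}/\|(r_k)_{V_k}\|$ is uniform on the unit sphere of $\R^{V_k}$.

Define $t_k$ by $\PP(|g|>t_k)=L^{-4}(1-\theta)^k$ for $g\sim\mathcal N(0,1)$. This probability is the limit of $|I_k|/|\Delta_k|$. The bounds $e^{-t^2/2}/(3t)\le\PP(|g|>t)\le e^{-t^2/2}$, valid for $t\ge1$, give $2k\theta\le t_k^2\le2L$. With high probability,
\[
\mu:=\|u_{I_k}\|^2\ge(1-o(1))\,\theta t_k^2\,n_k/|V_k| .
\]
Write $z/\|z\|=\sqrt\mu\,u+z'$. The vector $z'\in\R^{V_k}$ is determined by $u$, is orthogonal to it, and has norm at most one. Given $u$, the law of $P_k$ is invariant under the transformations $O$ that fix $u$. Concentration on the sphere therefore gives $\|P_kz'\|^2\le n_k/|V_k|+o(1)$. It follows that
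\[
\|P_kz\|/\|z\|\le\sqrt\mu+\sqrt{n_k/|V_k|}+o(1).
\]
Substituting in \eqref{eq:gain}, and using \eqref{eq:mass} and $\theta t_k^2\le2/L^2$, we obtain
\[
1-\frac{\|r_{k+1}\|^2}{\|r_k\|^2}
\ge\Big(1-\frac CL\Big)\frac{\theta t_k^2}{(1+\sqrt\theta\,t_k)^2}-o(1)
\ge\Big(1-\frac{C'}L\Big)2k\theta^2 .
\]
Since $T\theta=L-O(\log L)$, multiplying these estimates gives
\[
\|r_T\|^2\le\|r_0\|^2\exp(-L^2+CL\log L).
\]
The claimed bound follows because $|\Gamma_T|\ge\Mt$, $\|x_T\|\ge1$, and $\|r_0\|^2\le2M$ with high probability.

\medskip\noindent\emph{Stability.}
Constants may now depend on $\eps$. Let $\Omega_K$ be the set of matrices for which the following hold.
\begin{enumerate}
\item We have $\|\Phi\|\le C\sqrt K$ and $\sigma_*(\Phi)\ge c$. Consequently $\|x_k\|\le C$ and $\|r_k\|\ge c\sqrt K$ for all $k$.
\item For each $k<T$ and $t>0$, every interval of length $t$ contains at most $(Ct+o(1))K$ of the entries of $y_k$ in $\Delta_k$.
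\item For each $k$, $\sum_iy_{k,i}^4\le CK$.
\end{enumerate}
Property 1 has high probability by Theorem~\ref{thm:worst}. Property 2 has high probability by property 1, \eqref{eq:mass} and the uniformity of $u$.

For property 3 we use a form of Bolthausen's conditioning argument~\cite{Bolt}. Call $I_0,\dots,I_{k-1},\Gamma_k$ the cells at step $k$. Let $\mathcal O_k$ be the group of orthogonal matrices that are block diagonal with respect to these cells and fix $y_0,\dots,y_{k-1}$. Replacing $\Phi$ by $O\Phi$ with $O\in\mathcal O_k$ leaves $x_0,\dots,x_k$ unchanged and sends $y_k$ to $Oy_k$.

Given $y_0,\dots,y_{k-1}$, the law of $\Phi$ is invariant under $\mathcal O_k$. This follows by induction: conditioning further on $y_k$ preserves invariance under the stabilizer of $y_k$, and that stabilizer contains $\mathcal O_{k+1}$. So on each cell the part of $y_k$ orthogonal to the earlier $y_j$ has a uniformly random direction, independently across cells. We may realize these directions as the projections of a standard Gaussian vector $g_k$ independent of the past. By induction, on each cell $y_k$ is a linear combination of $g_0,\dots,g_k$.

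Each cell has at least $cK$ elements. By \eqref{eq:HMT} and a union bound, with high probability every submatrix of $[g_0\cdots g_T]$ with that many rows has least singular value at least $c'\sqrt K$. Since $\|y_k\|\le C\sqrt K$, the coefficients of the linear combinations are bounded. Property 3 now follows from the law of large numbers for the fourth powers of the entries of the $g_j$.

Finally, let $\Phi,\Phi'\in\Omega_K$ satisfy $\|\Phi-\Phi'\|_F\le K^{1/4}$, and use primes for the run on $\Phi'$. We show by induction, uniformly over such pairs, that $|\Gamma_k\triangle\Gamma_k'|=o(K)$ and $\|x_k-x_k'\|=o(1)$.

Assume the first statement, which is trivial for $k=0$. Put $q=x_k-x_k'$, so that $e_1^Tq=0$. The normal equations of the two least squares problems give
\[
cK\|q\|^2\le\|\Phi'^{\Gamma_k'}q\|^2
=\langle\Phi'^{\Gamma_k'}q,\Phi'^{\Gamma_k'}x_k\rangle-\langle\Phi^{\Gamma_k}q,\Phi^{\Gamma_k}x_k\rangle .
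\]
By property 3, the entries of $y_k$ in $\Gamma_k\triangle\Gamma_k'$ have norm $o(\sqrt K)$. Together with property 1, this bounds the right side by $o(K)\|q\|$. Hence $\|q\|=o(1)$ and $\|y_k-y_k'\|=o(\sqrt K)$.

If $k<T$, let $t$ be the smallest magnitude of an entry of $y_k$ in $I_k$. Match each $i\in I_k\setminus I_k'$ with a distinct $i'\in I_k'\setminus I_k$. Since $|y_{k,i'}|\le t$ and $|y'_{k,i}|\le|y'_{k,i'}|$,
\[
0\le|y_{k,i}|-t\le|y_{k,i}-y_{k,i}'|+|y_{k,i'}-y_{k,i'}'| .
\]
The right side is $o(1)$ for all but $o(K)$ of these pairs. By property 2, only $o(K)$ entries of $y_k$ in $\Delta_k$ have magnitude within $o(1)$ of $t$. So $|I_k\triangle I_k'|=o(K)$, which completes the induction. As $\|x_T\|,\|x_T'\|\ge1$, we conclude that $\|F(\Phi)-F(\Phi')\|=o(1)$.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{action} J.~N. Laska, P.~T. Boufounos, M.~A. Davenport, and R.~G. Baraniuk, ``Democracy in action: Quantization, saturation, and compressive sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, 2011.

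\bibitem{DLBB} M.~A. Davenport, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk, ``A simple proof that random matrices are democratic,'' arXiv:0911.0736, 2009.

\bibitem{FM} M. Fickus and D.~G. Mixon, ``Numerically erasure-robust frames,'' arXiv:1202.4525, 2012.

\bibitem{Wang} Y. Wang, ``Random matrices and erasure robust frames,'' arXiv:1403.5969, 2014.

\bibitem{Shmalo} Y. Shmalo, ``Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem,'' arXiv:2607.06249, 2026.

\bibitem{WHY} S. Wen, C.~E. H\"aggblom, and X. Yang, ``Universality of smallest singular values of random row submatrices and phase retrieval problems,'' arXiv:2611.06736, 2026.

\bibitem{BW} R. Balan and Y. Wang, ``Invertibility and robustness of phaseless reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~38, 2015.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

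\bibitem{Gam} D. Gamarnik, ``The overlap gap property: A topological barrier to optimizing over random structures,'' \emph{Proc. Natl. Acad. Sci.}, vol.~118, 2021.

\bibitem{HS} B. Huang and M. Sellke, ``Tight Lipschitz hardness for optimizing mean field spin glasses,'' in \emph{Proc. FOCS}, 2022.

\bibitem{KK} N. Karmarkar and R.~M. Karp, ``The differencing method of set partitioning,'' technical report, University of California, Berkeley, 1982.

\bibitem{MZ1} A. Montanari and K. Zhou, ``Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks,'' preprint, 2022.

\bibitem{MZ2} A. Montanari and K. Zhou, ``Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?'' preprint, 2024.

\bibitem{HSS} B. Huang, M. Sellke, and N. Sun, announced work on algorithmic thresholds for random perceptron models.

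\bibitem{Gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, 1985.

\bibitem{HMT} N. Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, 2011.

\bibitem{APZ} B. Aubin, W. Perkins, and L. Zdeborov\'a, ``Storage capacity in symmetric binary perceptrons,'' \emph{J. Phys. A}, vol.~52, 2019.

\bibitem{Bolt} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.

\end{thebibliography}

\end{document}
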